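\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dto}{\xrightarrow{d}}
\allowdisplaybreaks

\begin{document}

\title{\bf Doubly robust estimation of average treatment effect:\\
one short proof for nine estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Ye, Fan and Zhu derived the limit distributions of the nine doubly robust
estimators obtained by fitting the propensity score and the outcome regression
parametrically, semiparametrically or nonparametrically, with at most one model
misspecified. We give one short proof of their three theorems. The estimator is
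expanded around the population versions of the fits at the current bandwidth,
not around their limits. A single lemma on a regression fit then covers every
case. It needs no smoothness, no uniform convergence theory and only two moments
of the outcome. The smoothing bias enters once, as an explicit nonrandom number
$B_n$, and the stated limits hold if and only if $\sqrt n B_n\to0$. The
regularity used tacitly in the original proof implies this condition, and an
example shows that it cannot be left out.

\medskip\noindent
{\bf Keywords:} Average treatment effect; Double robustness; Kernel regression;
Misspecification; Smoothing bias
\end{abstract}

\section{Introduction}

The average treatment effect is often estimated by combining a fitted propensity
score (PS) with fitted outcome regressions (OR) in the doubly robust estimator of
\cite{RRZ}. For its limit distribution with parametric fits, see \cite{LD}.
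Nonparametric fits are studied in \cite{RF}, and index models with missing
responses in \cite{GFZXZ}. Guo, Ye, Fan and Zhu \cite{GYFZ} considered all nine
pairings of these three kinds of fit, allowed either model to be wrong, and
compared the asymptotic variances with the efficiency bound of \cite{Hahn}. Their
proof decomposes each of the nine estimators separately. It imports uniform
convergence rates for kernel estimators and the projection lemma of \cite{PSS},
and expands the smoothing bias inside each projection.

In this paper we prove their Theorems 1--3 together. The argument rests on three
observations.
\begin{itemize}
\item Centre a kernel fit at the ratio of the expectations of its numerator and
denominator. The summands that remain have conditional mean exactly zero, so no
bias term occurs in the probabilistic part of the proof.
\item The estimator is affine in the OR fits. A maximal bound is therefore needed
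only for averages of bounded variables, and only at the $n$ sample points. A union
bound supplies it.
\item The PS fit and the two OR fits are instances of one regression problem. One
lemma and one Taylor expansion cover all nine estimators, with or without
misspecification.
\end{itemize}
Besides the classical limit theorems, we quote only Bernstein's inequality and the
$L^2$ convergence of approximate identities. The table lists the asymptotic
variances, with the estimators $\hat\Delta_k$ numbered as in \cite{GYFZ}. The
letters P, S and N mean parametric, semiparametric and nonparametric. A
nonparametric model cannot be misspecified.

\begin{center}
\begin{tabular}{lccccccccc}
\toprule
$k$ &1&2&3&4&5&6&7&8&9\\
PS fit, OR fit &P,P&P,N&N,P&N,N&S,P&P,S&S,N&N,S&S,S\\
\midrule
Both correct &$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$&$\Sigma_1$\\
OR misspecified &$\Sigma_2$&--&$\Sigma_1$&--&$\Sigma_2$&$\Sigma_3$&--&$\Sigma_1$&$\Sigma_3$\\
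PS misspecified &$\Sigma_4$&$\Sigma_1$&--&--&$\Sigma_5$&$\Sigma_4$&$\Sigma_1$&--&$\Sigma_5$\\
\bottomrule
\end{tabular}
\end{center}

The ingredients have precedents. Writing the effect of a first-step fit as a
projection is due to \cite{Newey}. The standard general treatment of kernel first
steps is \cite[Section~8]{NM}; it expands around the limit, and relies on sup-norm
rates, higher moments and smoothness. Separating a kernel estimator from its mean
is the approach of \cite{CJ} and \cite{CY}, whose general conditions have to be
verified for each estimator. The closest argument in outline is that of
\cite{HD} for least-squares sieve imputation, which also combines a population
version of the fit, a product formula for the bias and $L^2$ convergence. We use
Hoeffding's projection \cite{Hoeffding} once, and we use the score equations of a
parametric fit as in \cite[Section~3]{RSLR}. Our contribution is the arrangement
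that removes the uniform rates, the repeated bias expansions and the nine separate
cases.

Section 2 defines the estimators and states the assumptions. Section 3 gives the
theorems and an example, and Section 4 a brief discussion. The proofs are in the
Appendix.

\section{Doubly Robust Estimation}

\subsection{Notation and setup}

We observe independent copies $O_1,\dots,O_n$ of $O=(X,D,Y)$. Here $X$ is a
covariate vector, $D\in\{0,1\}$ is the treatment, and $Y=DY(1)+(1-D)Y(0)$ for
potential outcomes $Y(1),Y(0)$. The target is $\Delta=\E[Y(1)-Y(0)]$. Suppressing
the argument $X$, put
\[
p=P(D=1\mid X),\qquad m_a=\E[Y(a)\mid X],\qquad
\sigma_a^2=\mathrm{Var}[Y(a)\mid X],\qquad a=0,1.
\]
We write $\Pn$ for the sample average, and $L^2$ refers to the law of $O$. The
positive constants $c,C$ may change from line to line and do not depend on $n$,
which is always taken large.

\begin{assumption}\label{A1}
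$D$ is independent of $(Y(1),Y(0))$ given $X$, $c\le p\le1-c$, and
$\E Y^2<\infty$.
\end{assumption}

\subsection{Estimation procedures and further assumptions}

For functions $\pi,\mu_1,\mu_0$ of $X$ let
\[
\psi(\pi,\mu_1,\mu_0)=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}
-\frac{(1-D)(Y-\mu_0)}{1-\pi}.
\]
The estimator is $\hat\Delta=\Pn\psi(\hat p,\hat m_1,\hat m_0)$, with all three
fits computed from the whole sample. Each fit regresses a response $V$ on the
covariates among the units with $A=1$, where
\[
(A,V)=(1,D)\ \text{for }\hat p,\qquad (D,Y)\ \text{for }\hat m_1,\qquad
(1-D,Y)\ \text{for }\hat m_0 .
\]
To a generic fit $\hat g$ we attach a nonrandom \emph{centre} $g_n$, a
\emph{limit} $g^*$, and a linear map $\Pi$ that sends $U\in L^2$ to a function of
$X$.

Firstly, a \emph{parametric fit} is $\hat g=\ell(X^T\hat\beta)$, where $\ell$ is
the logistic function for the PS and the identity for the OR. The maximum
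likelihood estimator $\hat\beta$ maximizes
$\Pn[A\{VX^T\beta-\Lambda(X^T\beta)\}]$, where $\Lambda'=\ell$, and $\beta^*$
maximizes the corresponding expectation. With $v=\ell'(X^T\beta^*)$, set
\[
g_n=g^*=\ell(X^T\beta^*),\qquad \Pi U=X^T\,\E[AvXX^T]^{-1}\,\E[vXU].
\]

\begin{assumption}\label{A2}
For each parametric fit, $X$ is bounded, $\E[XX^T]$ is nonsingular, and $\beta^*$
lies in the open convex parameter space.
\end{assumption}

Secondly, a \emph{kernel fit} smooths over a variable $Z\in\mathbb R^d$. It is
semiparametric if $Z=\alpha^TX$ and nonparametric if $Z=X$. As in \cite{GYFZ}, the
direction $\alpha$ is treated as given. Each fit has its own $Z$, kernel $K$ and
bandwidth $h$. With $K_h(z)=h^{-d}K(z/h)$, $q=\E[A\mid Z]$ and
$\lambda_n(z)=\E[K_h(z-Z)A]$, set
\begin{align*}
\hat g(z)&=\frac{\sum_jK_h(z-Z_j)A_jV_j}{\sum_jK_h(z-Z_j)A_j},&
g_n(z)&=\frac{\E[K_h(z-Z)AV]}{\lambda_n(z)},\\
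g^*&=\frac{\E[AV\mid Z]}{q},& \Pi U&=\frac{\E[U\mid Z]}{q}.
\end{align*}

\begin{assumption}\label{A3}
For each kernel fit, $Z$ has a bounded density $f$; $K$ is bounded, integrable and
symmetric with $\int K=1$; and $h\to0$, $nh^{2d}/\log^2n\to\infty$.
\end{assumption}

For the three fits $\hat p,\hat m_1,\hat m_0$, denote the centres by
$\eta_n=(p_n,m_{1n},m_{0n})$, the limits by $\eta^*=(p^*,m_1^*,m_0^*)$, and the
maps by $\Pi_p,\Pi_1,\Pi_0$. The PS model is correctly specified exactly when
$p^*=p$, and the OR model exactly when $m_a^*=m_a$ for $a=0,1$. Define
\begin{equation}\label{Bn}
B_n=\E\left[(p_n-p)\left\{\frac{m_{1n}-m_1}{p_n}
+\frac{m_{0n}-m_0}{1-p_n}\right\}\right].
\end{equation}

\begin{assumption}\label{A4}
Almost surely, $c\le p_n\le1-c$, and $\lambda_n(Z)\ge c$ for each kernel fit.
\end{assumption}

\begin{assumption}\label{A5}
$\sqrt nB_n\to0$.
\end{assumption}

These conditions ask no more than \cite{GYFZ} uses. Apart from the finite second
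moments used in its appendix, Assumptions \ref{A1}--\ref{A3} follow from the setup
and the six assumptions of that paper. Indeed, a logistic model that is bounded
away from $0$ and $1$ for every $\beta$ in an open set forces $X$ to be bounded. A
density for $X$ makes $\E[XX^T]$ nonsingular. Their bandwidths satisfy
$nh^{2d+1}\to\infty$, so that eventually $nh^{2d}\ge n^{1/(2d+1)}$.

Assumptions \ref{A4} and \ref{A5} weaken two regularity properties that
\cite[Sections 6.2.2--6.2.6]{GYFZ} relies on but does not list as assumptions. The
first is that the normalized kernel denominators converge uniformly to $fq\ge c$,
which gives $\lambda_n\ge c$. The second is that Taylor expansion with a kernel of
order $s$, where $nh^{2s}\to0$, makes
\begin{equation}\label{bias}
\lambda_n(z)\{g_n(z)-g^*(z)\}=\int K(t)\,(fq)(z+ht)\,\{g^*(z+ht)-g^*(z)\}\,dt
\end{equation}
of order $h^s$ throughout the support. Together they give
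$\sup|g_n-g^*|=o(n^{-1/2})$, and hence Assumption \ref{A4}. If one model is
correct, one factor in \eqref{Bn} is then uniformly $o(n^{-1/2})$ and the other is
bounded in $L^2$, which gives Assumption \ref{A5}. Section \ref{sec:prim} checks
both assumptions from explicit smoothness conditions.

\section{Asymptotic distributions}

The following are Theorems 1--3 of \cite{GYFZ}. They are proved in Section
\ref{sec:proof}.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A5} hold and let both models be correct. Then
$\sqrt n(\hat\Delta_k-\Delta)\dto N(0,\Sigma_1)$ for $k=1,\dots,9$, where
\[
\Sigma_1=\E\left[\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}
+(m_1-m_0-\Delta)^2\right]
\]
is the efficiency bound of \cite{Hahn}.
\end{theorem}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A5} hold and let the PS model be correct. Put
\[
e=\frac{m_1^*-m_1}{p}+\frac{m_0^*-m_0}{1-p},\qquad w=-\Pi_pe .
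\]
Then $\sqrt n(\hat\Delta_k-\Delta)\dto N(0,\Sigma)$ with
\begin{equation}\label{S23}
\Sigma=\Sigma_1+\E[p(1-p)(e+w)^2]\ \ge\ \Sigma_1 .
\end{equation}
Equality holds if the OR model is correct, and for $k=3,8$ even if it is not.
\end{theorem}

\begin{remark}
Moving $\sqrt{p(1-p)}$ inside the square shows that \eqref{S23} is the $\Sigma_2$
of \cite{GYFZ} for $k=1,5$ and its $\Sigma_3$ for $k=6,9$, with the same $w$.
\end{remark}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A5} hold and let the OR model be correct. Put
\begin{equation}\label{wa}
w_1=\Pi_1\Big(1-\frac{p}{p^*}\Big),\qquad
w_0=\Pi_0\Big(1-\frac{1-p}{1-p^*}\Big).
\end{equation}
Then $\sqrt n(\hat\Delta_k-\Delta)\dto N(0,\Sigma)$ with
\begin{equation}\label{S45}
\begin{split}
\Sigma=\Sigma_1&+\E\left[\frac{\sigma_1^2}{p}
\left\{\Big(\frac{p}{p^*}+w_1p\Big)^2-1\right\}\right]\\
&+\E\left[\frac{\sigma_0^2}{1-p}
\left\{\Big(\frac{1-p}{1-p^*}+w_0(1-p)\Big)^2-1\right\}\right].
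\end{split}
\end{equation}
For $k=2,7$ this equals $\Sigma_1$, even if the PS model is misspecified.
\end{theorem}

\begin{remark}
Formula \eqref{S45} is the $\Sigma_4$ of \cite{GYFZ} for $k=1,6$ and its
$\Sigma_5$ for $k=5,9$. The $w_0$ printed in the appendix of that paper has the
opposite sign, and for index fits it has the denominator $P(D=1\mid Z)$ in place
of $P(D=0\mid Z)$. The version that makes \eqref{S45} hold is \eqref{wa}.
\end{remark}

\begin{remark}\label{R3}
We prove all three theorems without Assumption \ref{A5}, with
$\hat\Delta_k-\Delta-B_n$ in place of $\hat\Delta_k-\Delta$. Given Assumptions
\ref{A1}--\ref{A4}, Assumption \ref{A5} is therefore necessary as well as
sufficient.
\end{remark}

An example shows that the six listed assumptions of \cite{GYFZ} are not enough by
themselves, even for smooth models. Let $X$ be uniform on $[-1,1]^2$, with
$p=(2+x_1)/4$, $m_1=-1/p$, $m_0=0$ and standard normal errors. Take a smooth
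symmetric density $L_0$ supported in $[-\frac12,\frac12]$ and put
$L(u)=\frac43L_0(u)-\frac16L_0(u/2)$. This kernel has order $4$, and
$\int_{-1}^tL\ge\frac12$ for $t\ge0$. Compute $\hat\Delta_4$ with $K=L\otimes L$
and $h=n^{-1/7}$ in all three fits. These choices meet the listed assumptions of
\cite{GYFZ}, and Assumption \ref{A4} holds by Section \ref{sec:prim}. Since
$pm_1=-1$, we have $m_{1n}=-1/p_n$, so
\[
B_n=\E\left[\frac{(p_n-p)^2}{p\,p_n^2}\right]\ge\E(p_n-p)^2 .
\]
At $x_1=1-th$ with $0\le t\le1$,
\[
p_n-p=\frac h4\int_{-1}^tuL(u)\,du\Big/\int_{-1}^tL(u)\,du ,
\]
which is $h$ times a fixed continuous function of $t$ that is not identically
zero. Hence $B_n\ge ch^3$ and $\sqrt nB_n\to\infty$. By Remark \ref{R3},
$\sqrt n(\hat\Delta_4-\Delta)\to\infty$ in probability.

\section{Discussion}

The nine estimators share one influence function, \eqref{Phi} below. The method
of fitting affects it only through the limits $\eta^*$ and the maps $\Pi$. When
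one model is correct, the map of the other acts on zero. When a fit is
nonparametric, its correction cancels the error of the other model completely.
These two facts account for every entry $\Sigma_1$ in the table. Smoothness, the
order of the kernel and undersmoothing serve only to verify the deterministic
Assumptions \ref{A4} and \ref{A5}. We have not revisited the simulations of
\cite{GYFZ} or its remarks on local misspecification.

\section{Appendix}

Assumptions \ref{A1}--\ref{A4} are in force in Sections \ref{sec:dr} and
\ref{sec:proof}.

\subsection{Double robustness}\label{sec:dr}

The first lemma is the classical product formula for the bias.

\begin{lemma}\label{L1}
$\E\psi(\eta_n)=\Delta+B_n$. If either model is correct, $\E\psi(\eta^*)=\Delta$.
\end{lemma}

\begin{proof}
By Assumption \ref{A1},
$\E[\mu_1+D(Y-\mu_1)/\pi\mid X]=m_1+(\pi-p)(\mu_1-m_1)/\pi$. Subtracting the same
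identity for the untreated arm gives
\[
\E[\psi(\pi,\mu_1,\mu_0)\mid X]=m_1-m_0+(\pi-p)
\left\{\frac{\mu_1-m_1}{\pi}+\frac{\mu_0-m_0}{1-\pi}\right\}.
\]
Take expectations at $\eta_n$ and at $\eta^*$.
\end{proof}

\subsection{Proof of Main Results}\label{sec:proof}

We use three textbook facts.
\begin{itemize}
\item[(F1)] If $a_n\to a$ and $b_n\to b$ in $L^2$ and one of the two sequences is
uniformly bounded, then $a_nb_n\to ab$ in $L^2$. This is dominated convergence.
\item[(F2)] For a kernel fit let $T_h\phi(z)=\E[K_h(z-Z)\phi(Z)]$. Then
$\|T_h\phi\|_\infty\le C\|\phi\|_\infty$, and $\phi_n\to\phi$ in $L^2$ implies
$T_h\phi_n\to f\phi$ in $L^2$. Indeed, $T_h\phi=K_h*(f\phi)$ with $f$ bounded,
and on $L^2(dz)$ convolution with $K_h$ has norm at most $\int|K|$ and converges
strongly to the identity \cite[8.7 and 8.14]{Folland}.
\item[(F3)] If $S$ is a sum of at most $n$ independent centred variables, each
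with absolute value and variance at most $M$, then
$P(|S|>nt)\le2e^{-nt^2/(3M)}$ for $0<t\le1$. This is Bernstein's inequality
\cite[Chapter 2]{BLM}.
\end{itemize}

\subsubsection{A single fit}

\begin{lemma}\label{L2}
Every parametric or kernel fit has the following properties.
\begin{itemize}
\item[(a)] $g_n\to g^*$ in $L^2$ and $\Pn(\hat g-g_n)^2=o_p(n^{-1/2})$. If $V$ is
bounded, the maximum of $|\hat g-g_n|$ over the sample points is $o_p(n^{-1/4})$.
\item[(b)] Let $U_n,U$ be nonrandom functions of $O$ with $U_n\to U$ in $L^2$.
Suppose that $V$ is bounded or that the $U_n$ are uniformly bounded. Then
\[
\Pn[U_n(\hat g-g_n)]=\Pn[(\Pi U)A(V-g^*)]+o_p(n^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof for a parametric fit]
The criterion is concave, and its gradient at $\beta^*$ is a centred average,
hence $O_p(n^{-1/2})$. On a fixed ball around $\beta^*$ its Hessian is at most
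$-c\,\Pn[AXX^T]$, which has a negative definite limit. Thus
$\hat\beta-\beta^*=O_p(n^{-1/2})$, and uniformly in $X$,
\[
\hat g-g^*=vX^T(\hat\beta-\beta^*)+O_p(n^{-1}).
\]
This gives (a). Put $\rho=\Pi U$. The definition of $\Pi$ gives
$\E[(U-\rho A)vX]=0$, so $\Pn[(U_n-\rho A)vX]=o_p(1)$, and
\[
\Pn[U_n(\hat g-g^*)]=\Pn[\rho A(\hat g-g^*)]+o_p(n^{-1/2}).
\]
As $\rho$ is linear in $X$, the score equation $\Pn[XA(V-\hat g)]=0$ lets us
replace $\hat g$ by $V$ on the right. This gives (b).
\end{proof}

\begin{proof}[Proof for a kernel fit]
By (F2), $\lambda_n=T_hq\to fq$ in $L^2$. Since $\lambda_n\ge c$, also
$1/\lambda_n\to1/(fq)$ in $L^2$. So $g_n=T_h(qg^*)/\lambda_n\to g^*$ in $L^2$ by
(F1) and (F2), and $g_n$ is uniformly bounded if $V$ is bounded. Put
\[
W_{ij}=\frac{K_h(Z_i-Z_j)A_j}{\lambda_n(Z_i)},\quad
\kappa_{ij}=W_{ij}\{V_j-g_n(Z_i)\},\quad
Q_i=\frac1n\sum_jW_{ij},\quad R_i=\frac1n\sum_j\kappa_{ij}.
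\]
The definitions of $\lambda_n$ and $g_n$ give three exact identities:
\begin{equation}\label{exact}
\hat g(Z_i)-g_n(Z_i)=R_i/Q_i,\qquad \E[W_{12}\mid O_1]=1,\qquad
\E[\kappa_{12}\mid O_1]=0 .
\end{equation}
Write $U_{ni}=U_n(O_i)$. Under either hypothesis in (b),
\[
U_{n1}^2\{V_2-g_n(Z_1)\}^2\le C\{U_{n1}^2+g_n(Z_1)^2+V_2^2\}.
\]
Each term on the right depends on one observation. Integrating out the other one
with the bound $\sup_z\E K_h(z-Z)^2\le Ch^{-d}$ gives the first of
\begin{equation}\label{mom}
\E[U_{n1}^2\kappa_{12}^2]\le Ch^{-d},\qquad \E\kappa_{12}^2\le Ch^{-d},\qquad
\E\kappa_{11}^2\le Ch^{-2d}.
\end{equation}
The second is the case $U_n=1$, and the third follows from $|W_{ij}|\le Ch^{-d}$.
Note that $(nh^d)^{-1}=o(n^{-1/2})$ by Assumption \ref{A3}.

\smallskip
(a) Given $O_i$, the terms $j\ne i$ of $Q_i$ are independent, and so are those of
$R_i$. By \eqref{exact} and \eqref{mom}, $\E R_1^2\le C/(nh^d)$. Also given $O_i$,
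the variables $W_{ij}-1$, $j\ne i$, satisfy (F3) with $M=Ch^{-d}$, while the term
$j=i$ contributes $O(1/(nh^d))$ to $Q_i-1$. A union bound gives, for fixed
$\epsilon>0$,
\[
P\Big(\max_i|Q_i-1|>\epsilon n^{-1/4}\Big)\le
2n\exp(-c\epsilon^2\sqrt n\,h^d)\to0 .
\]
Thus
\begin{equation}\label{rates}
n^{-1}\sum_iR_i^2=o_p(n^{-1/2}),\qquad \max_i|1/Q_i-1|=o_p(n^{-1/4}).
\end{equation}
If $V$ is bounded, the same union bound applies to the $\kappa_{ij}$ and gives
$\max_i|R_i|=o_p(n^{-1/4})$. With \eqref{exact}, this proves (a).

\smallskip
(b) By \eqref{rates} and the Cauchy--Schwarz inequality, replacing $Q_i$ by $1$ in
$n^{-1}\sum_iU_{ni}R_i/Q_i$ costs $o_p(n^{-1/2})$. By \eqref{mom}, the diagonal
$n^{-2}\sum_iU_{ni}\kappa_{ii}$ has $L^1$ norm at most $C/(nh^d)$. Hence
\begin{equation}\label{double}
\Pn[U_n(\hat g-g_n)]=n^{-2}\sum_{i\ne j}U_{ni}\kappa_{ij}+o_p(n^{-1/2}).
\end{equation}
Let $\tau_n(O_2)=\E[U_{n1}\kappa_{12}\mid O_2]$ and
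$\zeta_{ij}=U_{ni}\kappa_{ij}-\tau_n(O_j)$. By \eqref{exact}, $\E\tau_n=0$, and
$\zeta_{ij}$ has mean zero both given $O_i$ and given $O_j$. So $\zeta_{ij}$ is
uncorrelated with every other term except $\zeta_{ji}$, and by \eqref{mom},
\[
\E\Big(n^{-2}\sum_{i\ne j}\zeta_{ij}\Big)^2\le\frac{2\,\E\zeta_{12}^2}{n^2}
\le\frac{C}{n^2h^d}=o(n^{-1}).
\]
Therefore \eqref{double} equals $(1-1/n)\Pn\tau_n+o_p(n^{-1/2})$. Put
$u_n=\E[U_n\mid Z]$ and $u=\E[U\mid Z]$, so that $u_n\to u$ in $L^2$. By the
symmetry of $K$, and then by (F1) and (F2),
\[
\tau_n=A\left\{V\,T_h\Big(\frac{u_n}{\lambda_n}\Big)(Z)
-T_h\Big(\frac{u_ng_n}{\lambda_n}\Big)(Z)\right\}
\ \longrightarrow\ \tau:=\frac uq\,A(V-g^*)\quad\text{in }L^2 .
\]
Here (F1) applies to each product, because either $V$ and $g_n$ are uniformly
bounded, or $u_n$ and $T_h(u_n/\lambda_n)$ are. It follows that $\E\tau=0$ and
$n\E\{\Pn(\tau_n-\tau)\}^2=\E(\tau_n-\tau)^2\to0$. Since $u/q=\Pi U$, this proves
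(b).
\end{proof}

\subsubsection{One expansion for the nine estimators}

Suppose that at least one model is correct. The partial derivatives of $\psi$ are
\[
\partial_\pi\psi=-\frac{D(Y-\mu_1)}{\pi^2}-\frac{(1-D)(Y-\mu_0)}{(1-\pi)^2},\quad
\partial_{\mu_1}\psi=1-\frac D\pi,\quad
\partial_{\mu_0}\psi=\frac{1-D}{1-\pi}-1 .
\]
By Assumption \ref{A4} and Lemma \ref{L2}(a), with probability tending to one,
$\hat p$ is bounded away from $0$ and $1$ at all sample points. As $\psi$ is
affine in $(\mu_1,\mu_0)$, the remainder of its first-order expansion around
$\eta_n$ is then at most
\[
C(|Y|+|m_{1n}|+|m_{0n}|)(\hat p-p_n)^2
+C|\hat p-p_n|\,(|\hat m_1-m_{1n}|+|\hat m_0-m_{0n}|).
\]
Bound $|\hat p-p_n|$ by its sample maximum. By Lemma \ref{L2}(a), the average of
the remainder is $o_p(n^{-1/2})$. Thus
\[
\hat\Delta=\Pn\psi(\eta_n)+\Pn[\partial_\pi\psi(\eta_n)(\hat p-p_n)]
+\sum_{a=0,1}\Pn[\partial_{\mu_a}\psi(\eta_n)(\hat m_a-m_{an})]+o_p(n^{-1/2}).
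\]
By Lemma \ref{L2}(a) and (F1), $\psi$ and its three derivatives at $\eta_n$
converge in $L^2$ to their values at $\eta^*$. In particular,
$\Pn\{\psi(\eta_n)-\psi(\eta^*)\}$ has variance $o(1/n)$, and its mean is $B_n$ by
Lemma \ref{L1}. Lemma \ref{L2}(b) applies to the three linear terms: the PS fit
has a bounded response, and the OR fits have bounded weights. Each $\Pi U$ depends
on $U$ only through $\E[U\mid X]$. We conclude that
\begin{gather}
\hat\Delta-\Delta-B_n=\Pn\Phi+o_p(n^{-1/2}),\notag\\
\Phi=\psi(\eta^*)-\Delta-w(D-p^*)+w_1D(Y-m_1^*)-w_0(1-D)(Y-m_0^*),\label{Phi}
\end{gather}
where $w_1,w_0$ are given by \eqref{wa} and
\[
w=\Pi_p\left\{\frac{p\,(m_1-m_1^*)}{(p^*)^2}
+\frac{(1-p)(m_0-m_0^*)}{(1-p^*)^2}\right\}.
\]
The function $\Phi$ is in $L^2$. It has mean zero by Lemma \ref{L1} and because
$\E[(\Pi U)A(V-g^*)]=0$ for either kind of fit. The central limit theorem gives
$\sqrt n(\hat\Delta-\Delta-B_n)\dto N(0,\E\Phi^2)$, and Assumption \ref{A5}
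removes $B_n$.

\subsubsection{The variances}

Write $\Phi_1=\psi(p,m_1,m_0)-\Delta$.

\medskip\noindent
(a) \textbf{Correct OR model.} Here $w=0$ and
\[
\Phi=(m_1-m_0-\Delta)+\Big(\frac1{p^*}+w_1\Big)D(Y-m_1)
-\Big(\frac1{1-p^*}+w_0\Big)(1-D)(Y-m_0).
\]
The last two terms have mean zero given $X$ and their product is zero. So the
three variances add, which gives \eqref{S45}. If $p^*=p$, or if the OR fits are
nonparametric, then \eqref{wa} reads $w_1=1/p-1/p^*$ and $w_0=1/(1-p)-1/(1-p^*)$.
In both cases $\Phi=\Phi_1$ and the variance is $\Sigma_1$. This proves Theorems
\ref{T1} and \ref{T3}.

\medskip\noindent
(b) \textbf{Correct PS model.} Here $w_1=w_0=0$, $w=-\Pi_pe$ and
\[
\Phi=\Phi_1-(e+w)(D-p).
\]
The two terms are uncorrelated, because $\E[\Phi_1\mid X,D]=m_1-m_0-\Delta$ is a
function of $X$. This gives \eqref{S23}. If the OR model is correct, then
$e=w=0$. If the PS fit is nonparametric, then $\Pi_pe=e$, so $e+w=0$. This proves
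Theorem \ref{T2}.\qed

\subsection{Sufficient conditions for Assumptions \ref{A4} and \ref{A5}}
\label{sec:prim}

This section is not used in the proof of the theorems. Let Assumptions
\ref{A1}--\ref{A3} hold and let $m_1,m_0$ be bounded. For each kernel fit suppose
that:
\begin{itemize}
\item the support of $Z$ is a compact box, on which $f\ge c$ and both $fq$ and
$g^*$ are $C^s$;
\item $K$ is a product of compactly supported symmetric kernels $L$ of order
$s\ge2$ that satisfy $\inf_{t\ge0}\int_{-\infty}^tL>0$;
\item $nh^{2s}\to0$, with $s=2$ for a semiparametric fit.
\end{itemize}
Uniformly on the box,
$\lambda_n(z)=(fq)(z)\int_{\{t:\,z+ht\in\mathrm{box}\}}K(t)\,dt+O(h)\ge c$. By
\eqref{bias}, $g_n-g^*=O(h)$ uniformly. So Assumption \ref{A4} holds.

Outside a boundary layer of width $O(h)$, Taylor's formula and the vanishing
moments of $K$ make \eqref{bias} of order $h^s$. Hence $\E|g_n-g^*|=O(h^2)$. If
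the derivatives of $g^*$ of orders $1,\dots,s-1$ vanish on the boundary, then
$g^*(z+ht)-g^*(z)=O(h^s)$ in the layer, and $\E|g_n-g^*|=O(h^s)$. All the centres
are uniformly bounded, so
\[
|B_n|\le C\min\big\{\E|p_n-p|,\ \E|m_{1n}-m_1|+\E|m_{0n}-m_0|\big\}.
\]
Assumption \ref{A5} therefore holds whenever a correct model is fitted
parametrically or semiparametrically. It also holds when a model is fitted
nonparametrically and satisfies the boundary condition above.

\end{document}
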